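\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{defi}[theo]{Definition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Heis}{\mathbb H}
\newcommand{\Hil}{\mathcal H_\Omega}
\newcommand{\B}{\mathcal B^\lambda_\Omega}
\newcommand{\BH}{\mathcal B^{\Heis^2}}
\newcommand{\PF}{\mathcal P\mathbb F^\lambda_\Omega}

\title{The range of the $SE(2)$-Bargmann transform\\ and uniqueness for CR functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barbieri, Citti, Sanguinetti and Sarti proved that the coherent state transform of $SE(2)$ with a minimal uncertainty fiducial vector is an isometry of $L^2(S^1)$ onto a space of CR functions. An elementary proof is given in which surjectivity follows from a division and one integration by parts against a Gaussian, with no Fourier transform of distributions. The argument also shows that, for a CR function of class $C^1$, the summability condition needs to be checked at one orientation only.
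\end{abstract}

\section{Introduction}

A coherent state transform sends a vector to its scalar products with the orbit of a fiducial vector under a unitary representation \cite{Perelomov,AAG}. For the Heisenberg group and a Gaussian fiducial vector, its range is described by a summability condition together with the Cauchy-Riemann equations \cite{Bargmann}. For the Euclidean groups the irreducible representations fail to be square integrable, and the usual remedies are to superpose several of them \cite{IK} or to pass to a homogeneous space \cite{AAG}. Motivated by the primary visual cortex, Barbieri, Citti, Sanguinetti and Sarti kept both the whole group $SE(2)$ and a single irreducible representation. Their main result \cite[Theorem 2.18]{BCSS} concerns a minimal uncertainty fiducial vector. It states that the transform is an isometry onto the space of CR functions which, at each orientation, are $L^2$ superpositions of plane waves of a fixed wave number $\Omega>0$.

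That the transforms are CR is an instance of a general property of minimal uncertainty states \cite{BC,Kisil}, and the substance of the theorem is the converse. The simplest treatment known to us is that of Barbieri and Citti \cite[Theorem 1.1]{BC}, where the seminorms, quotients and completions of \cite{BCSS} are replaced by a space of tempered distributions. Both papers obtain surjectivity by taking the partial Fourier transform of a CR function, solving a differential equation for a family of distributions carried by a circle, and separating the radial and angular variables in the solution.

The proof given here needs none of these three steps. Since the fiducial vector is bounded away from zero, a division produces a transform that agrees with the given function on one plane $\theta=\alpha$. Two CR functions that agree on such a plane agree everywhere, as one integration by parts shows. This takes place on a compact set, so no control at infinity is required, whereas the Fourier argument needs the function to be tempered jointly in position and orientation. We obtain in this way a stronger statement: a CR function of class $C^1$ is a transform as soon as the summability condition holds at one orientation. We also find that the target spaces of \cite{BCSS} and \cite{BC} coincide, although only the second is defined by the finiteness of a norm.

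The uniqueness principle just mentioned is classical in CR geometry, and the use of a complex Gaussian to prove it is due to Baouendi and Treves \cite{BT}; see the account of approximation and uniqueness principles in \cite{MP}. A global form of their device appears in \cite{BJ}, and for extension and approximation on tubes we refer to \cite{BD,Hounie}. The case that we need takes a few lines and is proved in full. The realization of $SE(2)$ inside $\C^2$ and the computation of the norm are taken from \cite{BCSS,BC}. Our contribution is the reduction of surjectivity to uniqueness from one plane.

Section \ref{sec:main} begins with the CR operator, the transform and its target space. The whole proof then consists of Lemma \ref{lem:plane} and Theorem \ref{teo:main}, and Proposition \ref{prop:weak} checks that it applies to weak solutions as well. In Subsection \ref{sec:conv} we match our definitions with those of \cite{BCSS}, where a sign and a normalizing constant have to be adjusted. In Subsection \ref{sec:heis} we recover from a Gaussian integral the relation with the Heisenberg group found in that paper.

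\section{CR functions and coherent states}\label{sec:main}

\subsection{Complex coordinates on the group $SE(2)$}

Throughout, $\Omega>0$ and $\lambda\in\R$ are fixed, $S^1=\R/2\pi\mathbb Z$ and $e_\theta=(\cos\theta,\sin\theta)$. The product $z\cdot w=z_1w_1+z_2w_2$ on $\C^2$ is bilinear. On $SE(2)=\R^2_q\rtimes S^1_\theta$ we consider the left invariant vector fields
\[
X_1=-\sin\theta\,\partial_{q_1}+\cos\theta\,\partial_{q_2}\ ,\qquad X_2=\partial_\theta\ ,\qquad Z\doteq X_2+i\lambda X_1\ .
\]

\begin{defi}
A function $F\in C^1(\R^2\times S^1)$ is called $CR^\lambda$ if $ZF=0$.
\end{defi}

Two properties of $Z$ will be used. First, it annihilates both components of
\[
z(q,\theta)\doteq q-i\lambda e_\theta\ ,
\]
so every entire function of $z(q,\theta)$ is $CR^\lambda$. Second, if $F$ is $CR^\lambda$ and $\psi\in C_c^\infty(\R^2\times S^1)$, then
\begin{equation}\label{eq:parts}
\int_{\R^2}(F\psi)(q,\beta)\,dq-\int_{\R^2}(F\psi)(q,\alpha)\,dq=\int_\alpha^\beta\!\!\int_{\R^2}F\,Z\psi\ dq\,d\theta\ .
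\end{equation}
Indeed $FZ\psi=\partial_\theta(F\psi)+i\lambda X_1(F\psi)$, and the last term has zero integral in $q$.

\subsection{The transform and its target space}

For $g\in L^2(S^1)$ consider the entire function
\[
Eg(z)\doteq\int_0^{2\pi}e^{i\Omega z\cdot e_\varphi}g(\varphi)\,d\varphi\ ,\qquad z\in\C^2\ .
\]
Its restriction to $\R^2$ determines $g$, because the derivatives $(\partial_1\pm i\partial_2)^nEg(0)=(i\Omega)^n\int e^{\pm in\varphi}g(\varphi)\,d\varphi$ give all the Fourier coefficients of $g$.

\begin{defi}\label{def:space}
Let $\Hil$ be the space of restrictions to $\R^2$ of the functions $Eg$, $g\in L^2(S^1)$, with $\|Eg\|_\Omega\doteq\|g\|_{L^2(S^1)}$. The $SE(2)$-Bargmann space $\PF$ consists of the $CR^\lambda$ functions $F$ such that $F(\cdot,\theta)\in\Hil$ for every $\theta$, with
\begin{equation}\label{eq:norm}
\|F\|^2\doteq\int_0^{2\pi}\|F(\cdot,\theta)\|_\Omega^2\,d\theta\ .
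\end{equation}
\end{defi}

We do not assume that the integral (\ref{eq:norm}) exists or is finite, since this will follow from the theorem.

The group acts on $L^2(S^1)$ by $\Pi^\Omega(q,\theta)v(\varphi)=e^{-i\Omega q\cdot e_\varphi}v(\varphi-\theta)$. The fiducial vector is the minimal uncertainty state $u(\varphi)=Ne^{\lambda\Omega\cos\varphi}$, with $N>0$ chosen so that $\|u\|_{L^2(S^1)}=1$. We write $u_\theta(\varphi)=u(\varphi-\theta)$.

\begin{defi}
The $SE(2)$-Bargmann transform of $\Phi\in L^2(S^1)$ is
\[
\B\Phi(q,\theta)\doteq\langle\Pi^\Omega(q,\theta)u,\Phi\rangle
=N\int_0^{2\pi}e^{i\Omega q\cdot e_\varphi}e^{\lambda\Omega\cos(\varphi-\theta)}\Phi(\varphi)\,d\varphi\ .
\]
\end{defi}

Since $\cos(\varphi-\theta)=e_\theta\cdot e_\varphi$, this integral can be read in two ways:
\begin{equation}\label{eq:two}
\B\Phi(q,\theta)=N\,E\Phi\big(z(q,\theta)\big)=E(u_\theta\Phi)(q)\ .
\end{equation}

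\subsection{Surjectivity from a single orientation}

\begin{lem}\label{lem:plane}
A $CR^\lambda$ function $G$ that vanishes on one plane $\theta=\alpha$ vanishes identically.
\end{lem}
\begin{proof}
Fix a point $(a,\beta)$, and take $\chi\in C_c^\infty(\R^2)$ equal to $1$ on the disc $|q-a|^2\le4\lambda^2+1$. Apply (\ref{eq:parts}) to $G$ and
\[
\psi_n=\frac n\pi\,\chi(q)\,e^{-n\,w\cdot w}\ ,\qquad w=z(q,\theta)-z(a,\beta)\ .
\]
Since $G(\cdot,\alpha)=0$ and $Zw=0$, we get
\[
\frac n\pi\int_{\R^2}e^{-n|q-a|^2}\chi(q)\,G(q,\beta)\,dq
=\frac n\pi\int_\alpha^\beta\!\!\int_{\R^2}e^{-n\,w\cdot w}\,G\,Z\chi\ dq\,d\theta\ .
\]
As $n\to\infty$ the left hand side tends to $G(a,\beta)$. The right hand side is $O(ne^{-n})$, because on the compact support of $Z\chi$
\[
\operatorname{Re}(w\cdot w)=|q-a|^2-\lambda^2|e_\theta-e_\beta|^2\ge1\ .\qedhere
\]
\end{proof}

\begin{theo}\label{teo:main}
For all $\Omega>0$ and $\lambda\in\R$, the transform $\B$ maps $L^2(S^1)$ isometrically onto $\PF$. Moreover, if $F$ is $CR^\lambda$ and $F(\cdot,\alpha)=Eg$ for a single $\alpha$ and some $g\in L^2(S^1)$, then
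\[
F=\B(g/u_\alpha)\ .
\]
\end{theo}
\begin{proof}
The first expression in (\ref{eq:two}) shows that $\B\Phi$ is $CR^\lambda$. The second shows that $\B\Phi(\cdot,\theta)\in\Hil$ for every $\theta$, and that
\[
\|\B\Phi\|^2=\int_0^{2\pi}\!\!\int_0^{2\pi}u(\varphi-\theta)^2\,|\Phi(\varphi)|^2\,d\varphi\,d\theta=\|\Phi\|^2_{L^2(S^1)}\ .
\]
Now let $F$ be as in the second assertion, which covers every element of $\PF$. Since $1/u_\alpha$ is bounded, $\Phi=g/u_\alpha$ belongs to $L^2(S^1)$. By (\ref{eq:two}) the $CR^\lambda$ function $F-\B\Phi$ vanishes on $\theta=\alpha$, hence everywhere by Lemma \ref{lem:plane}.
\end{proof}

If the CR equation is understood weakly, and functions are identified when they agree almost everywhere, the same proof gives the same space.

\begin{prop}\label{prop:weak}
Let $F\in L^1_{loc}(\R^2\times S^1)$ satisfy $\iint FZ\psi\,dq\,d\theta=0$ for all $\psi\in C_c^\infty(\R^2\times S^1)$, and let $F(\cdot,\theta)\in\Hil$ for almost every $\theta$. Then $F=\B\Phi$ almost everywhere, for some $\Phi\in L^2(S^1)$.
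\end{prop}
\begin{proof}
Testing with $\eta(\theta)\psi$, $\eta\in C^\infty(S^1)$, shows that $\theta\mapsto\int F\psi\,dq$ has the integrable weak derivative $\int FZ\psi\,dq$. Hence (\ref{eq:parts}) holds for $\alpha,\beta$ outside a null set depending on $\psi$. For each integer $R\geq 1$ choose a countable $C^1$-dense set of the test functions supported in $|q|\le R$. Discard all the corresponding null sets, together with the angles at which $F(\cdot,\theta)\notin\Hil$. For $\alpha,\beta$ in the remaining set $\Theta$, which has full measure, (\ref{eq:parts}) holds for every $\psi$ by density.

Fix $\alpha\in\Theta$, write $F(\cdot,\alpha)=Eg$ and let $G=F-\B(g/u_\alpha)$. Apart from $G(\cdot,\alpha)=0$, the proof of Lemma \ref{lem:plane} uses only (\ref{eq:parts}), the local integrability of $G$ and the continuity of $G(\cdot,\beta)$. Thus $G(\cdot,\beta)=0$ for all $\beta\in\Theta$.
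\end{proof}

\subsection{Comparison with the original definitions}\label{sec:conv}

The following remarks are not used in the proof. They verify that what has been proved is the theorem of \cite{BCSS}.

\begin{rem}[The space $\Hil$]
Let $\hat f(k)=\frac1{2\pi}\int e^{-ik\cdot x}f(x)\,dx$ and $j_0(s)=\int_0^{2\pi}e^{is\cos\varphi}d\varphi$. In \cite{BCSS} a Schwartz function $f$ is represented by $f_\Omega=(2\pi)^{-2}f*j_0(\Omega|\cdot|)$, and $\Hil$ is obtained by quotient and completion with respect to the seminorm $(\int f_\Omega\bar f)^{1/2}$. Since $j_0(\Omega|\cdot|)=E1$, Fubini's theorem gives
\[
f_\Omega=\frac1{2\pi}Eg\ ,\qquad\int_{\R^2}f_\Omega\bar f=\|g\|^2_{L^2(S^1)}\ ,\qquad\text{where } g(\varphi)=\hat f(\Omega e_\varphi)\ .
\]
Every smooth $g$ arises in this way, so the completion is our $\Hil$, with norm $2\pi\|\cdot\|_\Omega$. The factor $2\pi$ is dropped in formula (17) of \cite{BCSS}, and the norm actually computed in the proof given there is (\ref{eq:norm}). If the factor is kept, the isometry is $\frac1{2\pi}\B$.
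\end{rem}

\begin{rem}[Summability in $\theta$]
The definition in \cite{BCSS} also requires $F(q,\cdot)\in L^2(S^1)$, and the one in \cite{BC} requires $F\in L^2(S^1,\Hil)$. We have used neither condition. By (\ref{eq:two}) every transform satisfies both, so adding either one to Definition \ref{def:space} leaves the space unchanged.
\end{rem}

\begin{rem}[The sign in the CR operator]
Our integral for $\B$ is formula (16) of \cite{BCSS}. The operator that annihilates it is $X_2+i\lambda X_1$, in agreement with equation (18) of \cite{BCSS} and with \cite{BC}. The operator $X_2-i\lambda X_1$ printed in equation (14) of \cite{BCSS} corresponds to a scalar product antilinear in the second entry, that is, to $\overline{\B\Phi}$. That version of the theorem follows from ours by complex conjugation, which preserves $\Hil$ and its norm because $\overline{Eg}=E(\bar g(\cdot+\pi))$ on $\R^2$.
\end{rem}

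\subsection{The Bargmann transform of the Heisenberg group}\label{sec:heis}

For $\sigma>0$, the Bargmann transform of $\Heis^2$ is normalized in \cite{BCSS} as
\begin{align*}
\BH f(q,p)&=\frac{e^{\sigma^2|p|^2/2}}{\sigma\sqrt\pi}\int_{\R^2}e^{-ip\cdot(x-q)}e^{-\frac{|x-q|^2}{2\sigma^2}}f(x)\,dx\\
&=\frac1{\sigma\sqrt\pi}\int_{\R^2}e^{-\frac{(x-\zeta)\cdot(x-\zeta)}{2\sigma^2}}f(x)\,dx\ ,\qquad\zeta=q-i\sigma^2p\ .
\end{align*}
Functions in $\Hil$ are bounded, so for them this integral converges absolutely.

\begin{theo}\label{teo:heis}
Let $\Phi\in L^2(S^1)$ and $\sigma^2p=\lambda e_\theta$. Then
\[
\BH\Big(\frac1{2\pi}E\Phi\Big)(q,p)=c\,\B\Phi(q,\theta)\ ,\qquad c=\frac{\sigma}{N\sqrt\pi}\,e^{-\sigma^2\Omega^2/2}\ .
\]
\end{theo}
\begin{proof}
By the Gaussian integral, $\BH$ sends $e^{ik\cdot x}$ to $2\sigma\sqrt\pi\,e^{-\sigma^2|k|^2/2}e^{ik\cdot\zeta}$. Take $k=\Omega e_\varphi$ and integrate against $\Phi(\varphi)\,d\varphi/2\pi$. By Fubini's theorem the left hand side of the claim equals $cN\,E\Phi(\zeta)$. Since $\zeta=z(q,\theta)$, we conclude by (\ref{eq:two}).
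\end{proof}

If $f\in L^2(\R^2)$, then $\Phi(\varphi)=\hat f(\Omega e_\varphi)$ belongs to $L^2(S^1)$ for almost every $\Omega$, and $\frac1{2\pi}E\Phi$ is the function $f_\Omega$. For this choice Theorem \ref{teo:heis} is \cite[Theorem 2.23]{BCSS}, except that the constant printed there lacks a factor $\sigma^2$.

\section{Conclusions}

The range of the $SE(2)$-Bargmann transform is governed by two facts. The fiducial vector is bounded away from zero, so at any one orientation the transforms already fill all of $\Hil$. The CR equation then leaves no freedom at the other orientations. For CR functions of class $C^1$, summability over the whole group is therefore a consequence of summability on one plane, and the transform is inverted from that plane by dividing the plane wave density by the rotated fiducial vector.

\end{document}
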